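\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mypar}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\eps}{\epsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SD}{\mathbf{SD}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Randomness and Independent Releases in Data Privacy:\\ Tight Exponents for Semantic Privacy on Random Overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many organizations publish data about the same people, their releases can be combined. Ganta, Kasiviswanathan and Smith asked whether an anonymization algorithm needs randomness to withstand this. We answer the question for their notion of semantic privacy, in the following setting. Each of $n$ people has a sensitive bit, and the bits are i.i.d.\ with a bias in a fixed interval. Each organization holds a publicly known, independent random sample of the people, taken at a constant rate of at most $1/2$. Its release must tell the two ends of the interval apart. The releases together must be semantically private for every bias in the interval.
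\begin{enumerate}
\item If a privacy loss of $O(\log\log n/\log n)$ is acceptable, randomness is unnecessary. One deterministic algorithm stays within this loss for \emph{any} number of releases.
\item If the loss must be below $c/\log n$, for a small constant $c$, randomness is necessary for more than $O(n^{3/2})$ releases, and no scheme survives more than $O(n^2)$. Both exponents are attained for every loss of the form $n^{-o(1)}$.
\end{enumerate}
The impossibility results make no assumption on the form of the releases. They rest on an inequality for product distributions: a semantically private transcript cannot predict any balanced function of a random subpopulation, even a function chosen after the subpopulation is drawn.
\end{abstract}

\section{Introduction}

An organization that publishes anonymized data seldom knows what else has been published about the same people. Ganta, Kasiviswanathan and Smith~\cite{GKS08} showed that this matters in practice. They drew overlapping random samples from census data, anonymized each with a partition-based scheme, and recovered many sensitive values by intersecting the results. They also gave a Bayesian definition of resistance to side information, \emph{semantic privacy}, and showed that $(\eps,\delta)$-differential privacy implies it. The schemes they broke publish exact values, while the schemes they proved secure are randomized. Their paper ends by asking whether randomness is necessary to resist side information such as independent releases.

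Against \emph{arbitrary} side information the answer is easy. A nonconstant deterministic algorithm distinguishes some two databases that differ in one record, and an adversary who has narrowed the truth down to those two learns the record. Independent releases are a different matter. An adversary who starts with no knowledge of individuals faces a great deal of entropy in the data, and a deterministic algorithm can try to use this entropy in place of coins. This paper determines how far that idea can go when the overlaps are random.

\subsection{Contributions}

Our model is patterned on the experiments of~\cite{GKS08}, with many organizations. There are $n$ people with i.i.d.\ bits of bias $p\in[p_0,p_1]$. Each of $m$ organizations holds each person's record independently with probability $q\le 1/2$. Who appears in which database is public, and organizations do not share coins. A release is \emph{useful} if it distinguishes $p=p_0$ from $p=p_1$ with advantage $1/2$. We ask that the $m$ releases together be semantically private, with loss $\eps$, for each of these i.i.d.\ priors. The answer depends on how $\eps$ compares with $1/k$, where
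\[
k=\frac{\ln n}{\ln(1/q)}.
\]
Table~\ref{tab:main} summarizes the results when $q$ is constant.

\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|}\hline
\textbf{Privacy loss} & \textbf{Deterministic} & \textbf{Randomized}\\ \hline
$\eps\ge C\ln k/k$ & unlimited & unlimited\\
$n^{-o(1)}\le\eps\le 1/(1000k)$ & $n^{3/2+o(1)}$ & $n^{2+o(1)}$\\ \hline
\end{tabular}
\caption{The largest number of useful releases that can be jointly $(\eps,1/n)$-semantically private for i.i.d.\ priors. Here $q,p_0,p_1$ are fixed, so $k=\Theta(\log n)$. The constant $C$ depends on $p_1$.}
\label{tab:main}
\end{table}

\subsubsection{Deterministic Schemes That Compose}

\mypar{Example} Suppose the residents of a city are listed in public groups of size $g$, and the sensitive bit records a rare disease. For each group \emph{all} of whose members it has treated, a hospital reports whether anyone in the group has the disease. Hospitals that report on the same group report the same bit, so comparing their releases adds nothing. A positive report casts suspicion of about $1/g$ on each member, however many hospitals there are. But a hospital holds a given group only with probability $q^g$. Once $g$ exceeds $k$, it typically has nothing to report.

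\smallskip
Theorem~\ref{thm:unlimited} develops this example. For large $k$, it gives unlimited composition with loss $12/k$ for rare attributes ($p_1\le 2/k$), and with loss $O(\log k/k)$ for any fixed $p_1<1$.

For smaller losses we use a second scheme, in which each organization compares a count with a threshold of its own. Most of these comparisons are foregone conclusions, and the entropy of the data covers the rest. This gives the deterministic $n^{3/2-o(1)}$ releases in Table~\ref{tab:main} (Theorem~\ref{thm:threshold}), although the data contain at most $n$ bits of entropy.

\subsubsection{Limits on All Schemes}

Our main result (Theorem~\ref{thm:main}) shows that the barrier at $1/k$ in the example is inherent. Suppose $qn\ge160$, the loss is at most $1/(1000k)$, and the failure probability is at most $1/100$. Then useful deterministic schemes survive only $O(\sqrt q\,n^{3/2})$ releases, and useful randomized schemes only $O(qn^2)$. The organizations may run different algorithms, use people's names, suppress records, and publish outputs of any length. When $q=n^{-c}$ with $0<c<1$, the quantity $k$ is constant. For sufficiently rare attributes we then get tight exponents at a \emph{constant} privacy loss (Corollary~\ref{cor:sep}).

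The proof counts information. Since the data contain at most $n$ bits, it suffices to show that each release reveals something new. The example shows that this can fail, because a release may be predictable from the earlier ones. Our Main Lemma rules out such predictability when $\eps k$ is small. The difficulty is that an organization chooses what to compute after seeing whose records it holds, from a space of functions of exponential dimension.

\mypar{Related Work on Privacy without Noise}
Noiseless privacy~\cite{BBGLT11} and coupled-worlds privacy~\cite{BGKS13} allow the adversary's uncertainty to replace noise. Composition theorems in this line refresh the data between queries~\cite{BBGLT11} or answer queries on separate parts of it~\cite{BR26}. Li, Qardaji and Su~\cite{LQS12} make $k$-anonymization private through secret sampling, whereas our samples are public. On the negative side, Cohen~\cite{Coh22} attacks $k$-anonymity and its variants. Bai et al.~\cite{BHGKM26} give necessary conditions for Pufferfish mechanisms on a single data set to compose linearly. Liu and Li~\cite{LL26} find the number of randomized-response releases needed to identify a person. Reconstruction from polynomially many random subset sums~\cite{DN03} uses answers with error $o(\sqrt n)$, while a useful release in our sense may have error of order $n$. To our knowledge, no earlier result bounds the number of independent releases that an arbitrary useful deterministic scheme can survive.

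\mypar{Related Work on the Need for Randomness}
The closest result is that of Cohen et al.~\cite{CKMSST26} on adaptive data analysis. They show that deterministic mechanisms fail after $\tilde O(n)$ queries, although randomized ones can answer about $n^2$. Their attacker chooses queries adaptively over an exponentially large domain. It uses a continuity argument to find a query that splits the remaining candidate data sets, and then counts. Our proof shares this outline. However, our adversary chooses nothing, so we must show that a \emph{random} release splits the candidates. That statement is false for large $\eps$, and for small $\eps$ it leads to a different exponent. The amount of randomness needed for worst-case differential privacy is studied in~\cite{CSV25}. Other borrowed ideas are credited where they are used.

\section{Independent Releases}\label{sec:model}

Throughout, $0<p_0<p_1<1$ and $0<q\le1/2$, and $k=\ln n/\ln(1/q)$. The population is a vector $D\in\{0,1\}^n$. Under the prior $b_p$ its bits are independent, each equal to $1$ with probability $p$. We write $D_S$ for the restriction of $D$ to $S\subseteq[n]$, and $D_{-i}$ for $D$ with bit $i$ replaced by the default value $0$. Total variation distance is denoted $\SD$, and information is measured in nats. A \emph{$q$-random set} contains each element of $[n]$ independently with probability $q$.

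\begin{definition}[Scheme]
A \textbf{scheme} with $m$ releases is a list of algorithms $\A_1,\dots,\A_m$ with discrete outputs and independent coins. It is \textbf{deterministic} if none of them uses coins. Its \textbf{transcript} is
\[
T=\big((S_1,Y_1),\dots,(S_m,Y_m)\big),\qquad Y_j=\A_j(S_j,D_{S_j}),
\]
where $S_1,\dots,S_m$ are $q$-random sets, independent of each other, of $D$ and of the coins.
\end{definition}

\begin{definition}[Usefulness]
A scheme is \textbf{useful} if for each $j$ there is a $\{0,1\}$-valued test $\phi_j$ such that
\[
\Pr_{D\sim b_{p_1}}[\phi_j(S_j,Y_j)=1]-\Pr_{D\sim b_{p_0}}[\phi_j(S_j,Y_j)=1]\ge\tfrac12 .
\]
\end{definition}

Semantic privacy compares what the adversary concludes with what it would conclude if one person's record had not been used. Let $W_t(x)=\Pr[T=t\mid D=x]$. For the prior $b_p$ and a transcript $t$, these conclusions are the distributions
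\[
\widehat b_0[x|t]\propto b_p[x]\,W_t(x),\qquad \widehat b_i[x|t]\propto b_p[x]\,W_t(x_{-i})\quad(i\in[n]).
\]

\begin{definition}[Resistance]
A possible transcript $t$ is \textbf{$\eps$-safe} for $b_p$ if, for every $i$, the distribution $\widehat b_i[\cdot|t]$ is defined and $\SD(\widehat b_0[\cdot|t],\widehat b_i[\cdot|t])\le\eps$. A scheme is \textbf{$(\eps,\delta)$-resistant} if, for every $p\in[p_0,p_1]$, its transcript on $D\sim b_p$ is $\eps$-safe for $b_p$ with probability at least $1-\delta$.
\end{definition}

This is the $(\eps,\delta)$-semantic privacy of~\cite{GKS08}, required only for the priors $b_p$; the single-prior version is Definition~4.1 of~\cite{KS14}. The restriction says that the releases are the adversary's only source of information about individuals. It strengthens our impossibility results, and it limits what our deterministic schemes promise.

\section{Schemes That Resist Composition}\label{sec:schemes}

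Let $0<\eps<1$ and put
\[
w=\left\lceil\frac{\ln(6/\eps)}{\ln(1/p_1)}\right\rceil,\qquad g=\lceil2/\eps\rceil .
\]

\begin{theorem}[Unlimited releases]\label{thm:unlimited}
Let $n$ exceed an absolute constant, let $p_1-p_0\ge n^{-1/3}$, and suppose $gw\le k/4$. There is a deterministic algorithm such that, for every $m$, the scheme in which all $m$ organizations run it is useful and $(\eps,0)$-resistant.
\end{theorem}

If $k>12$ and $p_1\le2/k$, the condition $gw\le k/4$ holds for $\eps=12/k$, since then $w=1$. If $p_1$ is fixed and $k$ is large, it holds for $\eps=C\ln k/k$ with $C=C(p_1)$.

In the next two statements, $p_0$, $p_1$ and $\gamma\in(0,1/2)$ are fixed. The parameters $q$ and $\eps$ may depend on $n$, with $\eps=n^{-o(1)}$, and $n$ is sufficiently large.

\begin{theorem}[Deterministic releases with small loss]\label{thm:threshold}
If $q^wn\ge n^{2\gamma}$, there is a useful, deterministic, $(\eps,1/n)$-resistant scheme with $m=\lfloor q^{w/2}n^{3/2-\gamma}\rfloor$ releases.
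\end{theorem}

For comparison, the following is a consequence of known results.

\begin{proposition}\label{prop:noise}
If $qn\ge n^{2\gamma}$, there is a useful, randomized, $(\eps,1/n)$-resistant scheme with $m=\lfloor qn^{2-\gamma}\rfloor$ releases.
\end{proposition}

\subsection{Cells}

Both deterministic schemes first make the sensitive attribute rare. Fix $\ell=\lfloor n/w\rfloor$ disjoint \emph{cells} of $w$ people each. For a cell $B$, let $y_B=\prod_{i\in B}D_i$. Under $b_p$ these bits are independent with mean $\pi=p^w$. The choice of $w$ gives
\begin{equation}\label{eq:w}
\pi\le p_1^w\le\eps/6,\qquad p_1^w-p_0^w\ge p_1^{w-1}(p_1-p_0)\ge(\eps/6)(p_1-p_0).
\end{equation}

\begin{lemma}\label{lem:cell}
Suppose a scheme uses $D$ only through the bits $y_B$, and let $p\in[p_0,p_1]$. If $\Pr[y_B=1\mid T=t]\le\eps$ for every cell $B$, then $t$ is $\eps$-safe for $b_p$.
\end{lemma}

\begin{proof}
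If $i$ is in no cell, then $\widehat b_i=\widehat b_0$. Let $i\in B$. Whenever $y_B(x)=0$ we have $W_t(x_{-i})=W_t(x)$. The event $y_B=0$ has probability at least $1-\eps>0$ under $\widehat b_0[\cdot|t]$. Hence $\widehat b_i[\cdot|t]$ is defined, and the two posteriors coincide after conditioning on $y_B=0$. Since $W_t(x_{-i})$ does not depend on $x_B$, this event has probability $1-\pi\ge1-\eps$ under $\widehat b_i[\cdot|t]$. So the posteriors share a component of mass $1-\eps$.
\end{proof}

\subsection{Pooling}

The first scheme combines Dorfman's pooled tests~\cite{Dor43} with the tribes function of Ben-Or and Linial~\cite{BL85}.

\begin{proof}[Proof of Theorem~\ref{thm:unlimited}]
Fix $\lfloor\ell/g\rfloor$ disjoint groups of $g$ cells. For each group whose $gw$ people all lie in its set, an organization publishes the OR of the group's bits $y_B$.

Given the sets, the transcript is equivalent to the list of ORs of those groups that some organization holds. Different groups are independent. So $\Pr[y_B=1\mid T=t]$ equals $0$, or $\pi$, or
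\[
\frac{\pi}{1-(1-\pi)^g}\le\pi+\frac1g\le\eps ,
\]
where we used $(1-\pi)^g\le1/(1+g\pi)$. By Lemma~\ref{lem:cell}, every transcript is $\eps$-safe.

Each published bit has mean $1-(1-p^w)^g$. By the mean value theorem and~\eqref{eq:w}, the means at $p_0$ and $p_1$ differ by at least
\[
g\,(p_1^w-p_0^w)(1-p_1^w)^{g-1}\ge\frac2\eps\cdot\frac\eps6(p_1-p_0)\cdot\frac23\ge\frac29\,n^{-1/3}.
\]
The number of groups that an organization holds is binomial with mean $\lfloor n/(gw)\rfloor q^{gw}$. Since $q^{gw}\ge n^{-1/4}$ and $gw\le\log_2n$, this number exceeds $n^{0.7}$ with probability $1-o(1)$. By Chebyshev's inequality, the average of the published bits then distinguishes $p_0$ from $p_1$ with error $o(1)$.
\end{proof}

\subsection{Staggered Thresholds}

We turn to Theorem~\ref{thm:threshold}. The scheme uses the familiar fact that a concentrated quantity is rarely close to a shifted rounding boundary (see, e.g.,~\cite{CSV25}). In this subsection \emph{negligible} means $e^{-\Omega(\ln^2n)}$, and all estimates are uniform in $p\in[p_0,p_1]$. Since $\eps=n^{-o(1)}$, we have $w=o(\ln n)$, $\ell=n^{1-o(1)}$ and $\pi=n^{-o(1)}$.

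Put $r=q^w$. Organization $j$ computes
\[
C_j=\sum_{B\subseteq S_j}y_B ,
\]
which is binomial with mean $\mu(p)=\ell rp^w$. Let $\Delta=\mu(p_1)-\mu(p_0)$, which is $rn^{1-o(1)}$ by~\eqref{eq:w}. The organization publishes the single bit
\[
Y_j=\one[C_j>\tau_j],\qquad \tau_j=\mu(p_0)+\frac\Delta3\Big(1+\frac jm\Big).
\]

The analysis rests on the following lemma, which allows nearly $n$ of the counts to be revealed exactly. An entropy bound gives such a statement for a typical cell. Semantic privacy concerns all individuals at once, so we have to amplify that bound until its error is negligible.

\begin{lemma}\label{lem:counts}
Let $J\subseteq[m]$ be a fixed set of size $M=\lceil n^{1-\gamma/2}\rceil$, and let $T^*=(S_1,\dots,S_m,(C_j)_{j\in J})$. There is a negligible $\eta$ such that, for every cell $B$ and every set $E$,
\[
\Pr[T^*\in E\mid y_B=1]\le3\Pr[T^*\in E\mid y_B=0]+\eta .
\]
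\end{lemma}

\begin{proof}
The \emph{column} of a cell $B'$ is the vector $(\one[B'\subseteq S_j])_{j\in J}$. Columns are independent and have i.i.d.\ Bernoulli$(r)$ entries. The vector of counts is the sum of the columns of the cells with $y_{B'}=1$.

Let $L=\lceil\ln^2n\rceil$ and $s=\lfloor(\ell-1)/L\rfloor=n^{1-o(1)}$. Let $A$ be a matrix of $s$ random columns. Let $\nu_A$ be the law of $Ay$ given $A$, where $y$ has i.i.d.\ Bernoulli$(\pi)$ entries. For $v\in\mathbb Z^M$, let $\nu_A+v$ be the translate of $\nu_A$ by $v$, and define
\[
d(v)=\E_A\,\SD(\nu_A,\nu_A+v).
\]

\emph{Step 1: $d$ is small on average.} Add a further random column $a$ with its own Bernoulli$(\pi)$ bit. The resulting sum takes at most $(s+2)^M$ values. The $s+1$ bits are independent and play symmetric roles. So, given the columns, the mutual information between the last bit and the sum is at most $M\ln(s+2)/(s+1)$. By Pinsker's inequality, it is at least $2\pi(1-\pi)\,\E\,\SD(\nu_A,\nu_A+a)^2$. Therefore
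\[
\E_a\,d(a)\le\zeta:=\sqrt{\frac{M\ln(s+2)}{2\pi(1-\pi)(s+1)}}=n^{-\gamma/4+o(1)} .
\]

\emph{Step 2: $d(a)\le1/2$ except with negligible probability.} The function $d$ is even, subadditive, and invariant under permutations of the coordinates. On $0/1$ vectors it therefore depends only on the weight $h$, and we write it as $d(h)$. Taking vectors with nested supports gives
\begin{equation}\label{eq:sub}
d(|h-h'|)\le d(h)+d(h'),\qquad d(h)\le d(h')+d(|h-h'|).
\end{equation}
The weight $H$ of $a$ is binomial, with variance $\sigma^2=Mr(1-r)\ge n^{3\gamma/2}/2$. Let $\Gamma=\{h:d(h)\le4\zeta\}$. By Markov's inequality, $\Pr[H\in\Gamma]\ge3/4$.

The law of $H$ is unimodal with largest atom $O(1/\sigma)$. Hence there is an absolute constant $c>0$ such that $\SD(H,H+h)\le1/4$ for all integers $0\le h\le c\sigma$. For such $h$ we have $\Pr[H+h\in\Gamma]\ge1/2$, so $\Gamma$ contains two points at distance $h$. By~\eqref{eq:sub}, $d(h)\le8\zeta$.

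By Chebyshev's inequality, $\Gamma$ contains a point within $2\sigma$ of $Mr$. Every weight $h$ with $|h-Mr|\le\sigma\ln n$ can be reached from that point in $O(\ln n)$ steps of length at most $c\sigma$. By~\eqref{eq:sub}, every such weight has $d(h)=O(\zeta\ln n)\le1/2$. By Bernstein's inequality, $H$ lies in this range except with negligible probability.

\emph{Step 3: extracting coins.} We use the Bernoulli-part decomposition that underlies Mineka's coupling~\cite{Min73}. Condition on the column $a$ of $B$, and assume $d(a)\le1/2$. Among the other cells, fix $L$ disjoint batches of $s$ cells. For a batch with matrix $A$, put $\omega(z)=\min\{\nu_A(z),\nu_A(z+a)\}$. Then $\omega$ has total mass $1-\SD(\nu_A,\nu_A+a)$, and
\[
\nu_A(z)\ge\tfrac12\omega(z)+\tfrac12\omega(z-a)\quad\text{for all }z .
\]
So, given the sets, the contribution of batch $l$ to the counts can be generated as $Z_l+I_lu_la$, as follows. The bit $I_l$ is $1$ with probability equal to the mass of $\omega$. If $I_l=1$, draw $Z_l$ in proportion to $\omega$. Otherwise, draw $Z_l$ in proportion to the difference of the two sides above. The bit $u_l$ is an independent fair coin.

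The batches have independent matrices. After averaging over these, the $I_l$ are independent with mean $1-d(a)\ge1/2$. Hence $K=\sum_lI_l$ is at least $L/4$, except with negligible probability.

Now condition on all the sets, all the $Z_l$ and $I_l$, and the bits of the cells other than $B$ that lie in no batch. These are jointly independent of $y_B$. Given them, $T^*$ is a function of $y_B+U$, where $U$ is Binomial$(K,1/2)$ and independent of $y_B$. As in the binomial mechanism of~\cite{DKMMN06},
\[
\frac{\Pr[1+U=z]}{\Pr[U=z]}=\frac z{K+1-z}\le3\qquad\text{for }0\le z\le\tfrac34(K+1),
\]
while $\Pr[1+U>\frac34(K+1)]=e^{-\Omega(K)}$. Averaging over the conditioning proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Since $rn\ge n^{2\gamma}$, Bernstein's inequality and a union bound show that, except with negligible probability,
\begin{equation}\label{eq:conc}
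|C_j-\mu(p)|\le\sqrt{rn}\,\ln n\quad\text{for all }j .
\end{equation}
The right side is $o(\Delta)$, and each $\tau_j$ lies in the middle third of $[\mu(p_0),\mu(p_1)]$. So the scheme is useful.

Fix $p$. The thresholds are $\Delta/(3m)$ apart. Hence the number of $j$ with $|\tau_j-\mu(p)|\le\sqrt{rn}\ln n$ is at most
\[
1+\frac{6m\sqrt{rn}\,\ln n}{\Delta}\le n^{1-\gamma+o(1)}\le M .
\]
As $m\ge n\ge M$, we can choose a set $J$ of size exactly $M$ containing these indices. When~\eqref{eq:conc} holds, $Y_j=\one[\mu(p)>\tau_j]$ for all $j\notin J$. So $T$ equals a fixed function of $T^*$, except with negligible probability.

Lemma~\ref{lem:counts} implies $\Pr[T^*\in E\mid y_B=1]\le3\Pr[T^*\in E]+\eta$. It follows that, for a negligible $\eta'$ and every set $E$ of transcripts,
\[
\Pr[T\in E,\ y_B=1]\le3\pi\Pr[T\in E]+\eta'\le(\eps/2)\Pr[T\in E]+\eta' .
\]
Take $E=\{t:\Pr[y_B=1\mid T=t]>\eps\}$. The left side is then at least $\eps\Pr[T\in E]$, so $\Pr[T\in E]\le2\eta'/\eps$. A union bound over the cells and Lemma~\ref{lem:cell} complete the proof.
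\end{proof}

\subsection{Adding Noise}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Organization $j$ publishes $\sum_{i\in S_j}D_i$ plus an integer $z$ drawn with probability proportional to $e^{-\eps_0|z|}$, where $\eps_0=\ln n/(qn)$. The output has mean $pqn$ and standard deviation $o(qn)$, so the scheme is useful. For fixed sets, each release is $\eps_0$-differentially private~\cite{DMNS06}.

Except with probability $ne^{-qm/3}$, nobody lies in more than $h=2qm\le2(qn)^2n^{-\gamma}$ of the sets. By~\cite{DRV10}, any $h$ such releases are jointly $\big(\eps_0\sqrt{2h\ln(1/\delta)}+h\eps_0(e^{\eps_0}-1),\,\delta\big)$-differentially private, for every $\delta>0$. Since $qm\ge n^{3\gamma}-1$, the map $D\mapsto T$ is $(\eps_1,\delta_1)$-differentially private with $\eps_1=n^{-\gamma/4}$ and $\delta_1=n^{-5}$.

By~\cite[Theorem~2.4]{KS14}, if $\delta_1<(1-e^{-\eps_1})^2/n$, this implies $\big(e^{3\eps_1}-1+2\sqrt{n\delta_1},\,4\sqrt{n\delta_1}\big)$-semantic privacy for all priors. For large $n$ the condition holds, and the two parameters are below $\eps$ and $1/n$.
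\end{proof}

\section{Limits of Composition}\label{sec:limits}

We now show that, once the loss is a small multiple of $1/k$, the exponents in Table~\ref{tab:main} cannot be improved. Let
\[
\alpha=\arcsin\sqrt{p_1}-\arcsin\sqrt{p_0}=\int_{p_0}^{p_1}\frac{dp}{2\sqrt{p(1-p)}}<1.571 .
\]
We have not optimized the constants below.

\begin{theorem}[Main Result]\label{thm:main}
Let $qn\ge160$. If a scheme with $m$ releases is useful and $\big(\frac1{1000k},\frac1{100}\big)$-resistant, then
\[
m\le2\cdot10^4\,\alpha^2qn^2 .
\]
If the scheme is also deterministic, then
\[
m\le10^4\,\alpha\sqrt q\,n^{3/2} .
\]
\end{theorem}

\begin{corollary}\label{cor:sep}
Fix $p_0<p_1$, and suppose that one of the following holds.
\begin{enumerate}
\item[(i)] The rate $q$ is fixed, $\eps=n^{-o(1)}$, and $\eps\le1/(1000k)$.
\item[(ii)] The rate is $q=n^{-c}$ for a fixed $c\in(0,1)$, and $\eps$ is a constant with $6p_1\le\eps\le c/1000$.
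\end{enumerate}
Then the largest number of releases in a useful $(\eps,1/n)$-resistant scheme is $\sqrt q\,n^{3/2+o(1)}$ for deterministic schemes, and $qn^{2+o(1)}$ for randomized schemes.
\end{corollary}

\begin{proof}
In case (i) we have $q^w=n^{-o(1)}$, and in case (ii) we have $w=1$ and $k=1/c$. So Theorem~\ref{thm:threshold} and Proposition~\ref{prop:noise} apply for every small $\gamma>0$. They match Theorem~\ref{thm:main} up to a factor of $n^{\gamma+o(1)}$.
\end{proof}

\subsection{Safe Transcripts Predict Little}

The key step holds for any way of generating a transcript from $D$.

\begin{lemma}[Main Lemma]\label{lem:main}
Let $D\sim b_p$, let $T$ be the discrete output of any randomized algorithm on $D$, and let $G$ be the set of $\eps$-safe transcripts. With probability at least $1-2/n^2$, a $q$-random set $S$ has the following property. For every function $f:\{0,1\}^n\to\mathbb R$ that depends only on the coordinates in $S$,
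\[
\E\Big[\big(\E[f(D)\mid T]-\E f(D)\big)^2\,\one[T\in G]\Big]\le\left(\frac{1-q}{\ln(1/q)}+24\,\eps k\right)\Var f(D).
\]
\end{lemma}

The expectations here are over $(D,T)$, with $S$ held fixed. For a \emph{fixed} function of independent variables, it is standard that a $q$-random set of the variables explains on average at most a $q$ fraction of its variance; compare the maximal correlation bound of Dembo, Kagan and Shepp~\cite{DKS01}. We need a bound for all functions at once. For linear $f$, this is a question about the norm of a random submatrix, as in~\cite{RV07}. For general $f$, the usual matrix Chernoff bound would lose the logarithm of the dimension, which is of order $n$. We avoid this by rescaling: functions of degree $d$ contribute at most $n^d$ dimensions, but they enter the sum with weight $1/d$.

We use the following consequence of Lieb's concavity theorem, due to Tropp~\cite[Lemma~3.4]{Tro12}. For independent random symmetric matrices $Z_1,\dots,Z_N$ of the same size,
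\begin{equation}\label{eq:tropp}
\E\tr\exp\Big(\sum_iZ_i\Big)\le\tr\exp\Big(\sum_i\log\E e^{Z_i}\Big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
The functions $\chi_U(x)=\prod_{i\in U}(x_i-p)/\sqrt{p(1-p)}$, for $U\subseteq[n]$, form an orthonormal basis of $L^2(b_p)$. Let $\partial_if$ be $f$ minus its average over coordinate $i$. Thus $\partial_i$ is the orthogonal projection onto the span of $\{\chi_U:i\in U\}$.

Equip functions on $G$ with the norm $\|\psi\|^2=\sum_{t\in G}\Pr[T=t]\,\psi(t)^2$. Define $R$ by $(Rf)(t)=\E[f(D)\mid T=t]$ for $t\in G$. Then $\|R\|\le1$, and the adjoint is $R^*\psi=\sum_{t\in G}\psi(t)W_t$. Put $v_U=R\chi_U$. The best constant in the inequality of the lemma is the squared norm of $R$ on the span of $\{\chi_U:\emptyset\ne U\subseteq S\}$, that is,
\[
\Big\|\sum_{\emptyset\ne U\subseteq S}v_Uv_U^*\Big\| .
\]

\emph{Step 1: safety as an operator inequality.} Let $t\in G$. The density of $\widehat b_0[\cdot|t]$ with respect to $b_p$ is $W_t/\Pr[T=t]$. It is within $2\eps$ in $L^1(b_p)$ of the density of $\widehat b_i[\cdot|t]$. The latter does not depend on $x_i$, so $\partial_i$ annihilates it. Since $\partial_i$ has norm at most $2$ on $L^1(b_p)$,
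\begin{equation}\label{eq:l1}
\E|\partial_iW_t(D)|\le4\eps\Pr[T=t].
\end{equation}
Also $\sum_t|\partial_iW_t(x)|\le2$ for every $x$, because the $W_t$ are nonnegative and sum to $1$. By Cauchy--Schwarz,
\[
(\partial_iR^*\psi)(x)^2\le2\sum_{t\in G}\psi(t)^2\,|\partial_iW_t(x)| .
\]
Averaging over $x$ gives $\|\partial_iR^*\psi\|^2\le\kappa\|\psi\|^2$, where $\kappa=8\eps$. Equivalently,
\begin{equation}\label{eq:op}
\sum_{U\ni i}v_Uv_U^*=R\,\partial_iR^*\preceq\kappa I\qquad\text{for every }i .
\end{equation}

\emph{Step 2: passing to an independent sum.} Let $V_d$ be the span of $\{v_U:1\le|U|\le d\}$, with $V_0=\{0\}$. From now on all operators act on the finite-dimensional space $V_n$. We may assume $V_n\ne\{0\}$, and hence $\kappa>0$. Define
\[
P_i=\sum_{U\ni i}\frac{v_Uv_U^*}{|U|}.
\]
Each nonempty $U$ is shared equally among its elements. Therefore
\begin{equation}\label{eq:share}
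\sum_{\emptyset\ne U\subseteq S}v_Uv_U^*\preceq\sum_{i\in S}P_i,\qquad\sum_{i=1}^nP_i=\sum_{U\ne\emptyset}v_Uv_U^*\preceq I .
\end{equation}

\emph{Step 3: rescaling by degree.} Let $Q_d$ be the orthogonal projection onto $V_d$, and put
\[
\Lambda=\sum_{d=1}^nd\,(Q_d-Q_{d-1}).
\]
This operator is positive definite, and its eigenvalue $d$ has multiplicity at most $\binom nd$. With $\lambda=3\ln n$,
\begin{equation}\label{eq:trace}
\tr e^{-\lambda\Lambda}\le(1+n^{-3})^n-1\le2/n^2 .
\end{equation}
Let $c_d=\frac1d-\frac1{d+1}$ for $d<n$, and $c_n=\frac1n$. Then $\sum_{d\ge h}c_d=1/h$, and so $\sum_dc_dQ_d=\Lambda^{-1}$. The operator $\sum_{U\ni i,\,|U|\le d}v_Uv_U^*$ has range in $V_d$, and by~\eqref{eq:op} its norm is at most $\kappa$. So it is at most $\kappa Q_d$. It follows that
\[
P_i=\sum_{d=1}^nc_d\sum_{U\ni i,\ |U|\le d}v_Uv_U^*\preceq\kappa\Lambda^{-1}.
\]
Hence $X_i=\kappa^{-1}\Lambda^{1/2}P_i\Lambda^{1/2}$ satisfies $0\preceq X_i\preceq I$.

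\emph{Step 4: concentration.} Let $\xi_i=\one[i\in S]$ and $\theta=\ln(1/q)$. For $x\in[0,1]$, convexity gives
\[
\ln(1-q+qe^{\theta x})\le q(e^{\theta x}-1)\le q(e^\theta-1)x=(1-q)x .
\]
Applying this to the eigenvalues of $X_i$ gives $\log\E e^{\theta\xi_iX_i}\preceq(1-q)X_i$. Consider
\[
Z=\theta\sum_i\xi_iX_i-(1-q)\sum_iX_i-\lambda\Lambda .
\]
Apply~\eqref{eq:tropp}, treating the last two terms as one constant summand. Since $\tr\exp$ is monotone in the semidefinite order, \eqref{eq:trace} yields $\E\tr e^Z\le\tr e^{-\lambda\Lambda}\le2/n^2$.

If $Z$ has a positive eigenvalue, then $\tr e^Z>1$. So $Z\preceq0$ with probability at least $1-2/n^2$. In that case, conjugating by $\Lambda^{-1/2}$ and multiplying by $\kappa$ gives
\[
\theta\sum_{i\in S}P_i\preceq(1-q)\sum_{i=1}^nP_i+\kappa\lambda I .
\]
The lemma follows from~\eqref{eq:share}, because $\kappa\lambda/\theta=24\eps k$.
\end{proof}

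\subsection{Proof of the Main Result}

For an index $j$ and a set $S$, let
\[
F_{j,S}(x)=\Pr\big[\phi_j(S,\A_j(S,x_S))=1\big],
\]
where the probability is over the coins of $\A_j$. Call a level $z\in[0,1]$ \emph{balanced} for $(j,S,p)$ if $\Pr_{D\sim b_p}[F_{j,S}(D)>z]\in[\frac18,\frac78]$. Let $\beta_j(S,p)$ be the Lebesgue measure of the set of balanced levels. Finally, put
\[
e_j=\E_{p,S}\big[\beta_j(S,p)^2\big],
\]
where $S$ is $q$-random and $p$ is drawn independently from $[p_0,p_1]$ with density $1/(2\alpha\sqrt{p(1-p)})$.

We will see that release $j$ reveals new information of order $e_j$. The next lemma bounds $e_j$ from below. It is the only place where determinism is used.

\begin{lemma}\label{lem:balanced}
Let $qn\ge160$. In a useful scheme, $e_j\ge1/(16\alpha^2qn)$ for every $j$. If the scheme is deterministic, then $e_j\ge1/(8\alpha\sqrt{qn})$.
\end{lemma}

\begin{proof}
Fix $S$ and $z$. Let $f=\one[F_{j,S}>z]$ and $u(p)=\E_{b_p}f$. Differentiating and applying Cauchy--Schwarz,
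\[
|u'(p)|=\frac{\big|\mathrm{Cov}\big(f(D),\sum_{i\in S}D_i\big)\big|}{p(1-p)}\le\frac{\sqrt{|S|}}{2\sqrt{p(1-p)}} .
\]
Clipping $u$ to $[\frac18,\frac78]$ changes each of its values by at most $\frac18$. Hence
\[
u(p_1)-u(p_0)\le\frac14+\int_{p_0}^{p_1}\one\big[\tfrac18\le u(p)\le\tfrac78\big]\frac{\sqrt{|S|}}{2\sqrt{p(1-p)}}\,dp .
\]
Integrate over $z\in[0,1]$ and average over $S$. The left side becomes the advantage of $\phi_j$, which is at least $1/2$. Therefore
\begin{equation}\label{eq:width}
\E_{p,S}\big[\beta_j\sqrt{|S|}\,\big]\ge\frac1{4\alpha}.
\end{equation}
Since $\E|S|=qn$, Cauchy--Schwarz gives the first claim.

If $\A_j$ is deterministic, then $F_{j,S}$ is $\{0,1\}$-valued. So $\beta_j\in\{0,1\}$, and $\E\beta_j=e_j$. Moreover $\E(\sqrt{|S|}-\sqrt{qn})^2\le\Var(|S|)/(qn)\le1$. So~\eqref{eq:width} gives
\[
\frac1{4\alpha}\le\sqrt{qn}\,e_j+\sqrt{e_j}.
\]
Suppose $e_j<1/(8\alpha\sqrt{qn})$. As $\sqrt{qn}\ge\sqrt{160}>8\alpha$, both terms on the right are then below $1/(8\alpha)$, a contradiction.
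\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $p\in[p_0,p_1]$ and let $D\sim b_p$. Apply the Main Lemma to the full transcript $T$, with $\eps=1/(1000k)$. Call a set $S$ \emph{typical} if it has the property in that lemma. This is a property of $S$ and of the joint law of $(D,T)$, not of the sets that happen to be drawn in $T$. The function $(1-q)/\ln(1/q)$ is increasing in $q$, so the constant in the lemma is at most $1/(2\ln2)+0.024<3/4$.

Fix $j$ and a typical set $S$. Write $F=F_{j,S}$ and $f_z=\one[F>z]$. If $z$ is balanced, then $\Var f_z\ge7/64$. Safe transcripts contribute at most $\frac34\Var f_z$ to the variance of $\E[f_z\mid T]$, and unsafe ones contribute at most $1/100$. So
\[
\E\Var(f_z\mid T)\ge\frac14\cdot\frac7{64}-\frac1{100}\ge\frac1{60}.
\]
Let $D'$ be a copy of $D$ that is conditionally independent of $D$ given $T$. Then
\[
\E|F(D)-F(D')|=\int_0^1\Pr[f_z(D)\ne f_z(D')]\,dz=\int_0^12\,\E\Var(f_z\mid T)\,dz\ge\frac{\beta_j(S,p)}{30}.
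\]
By Jensen's inequality,
\begin{equation}\label{eq:resid}
2\,\E\Var(F\mid T)=\E\big(F(D)-F(D')\big)^2\ge\frac{\beta_j(S,p)^2}{900}.
\end{equation}

Let $T_{<j}$ consist of the first $j-1$ pairs in $T$. The set $S_j$ is independent of $(D,T_{<j})$, so conditioning on $S_j=S$ does not change the law of $(D,T_{<j})$. Given $S_j=S$, $D$ and $T_{<j}$, the bit $\phi_j(S,Y_j)$ has mean $F(D)$. By data processing and Pinsker's inequality,
\[
I(D;Y_j\mid T_{<j},\,S_j=S)\ge2\,\E\Var(F\mid T_{<j}).
\]
The right side involves only the law of $(D,T_{<j})$, so we may evaluate it without the conditioning on $S_j$. As $T_{<j}$ is a function of $T$, it is at least the left side of~\eqref{eq:resid}.

The set $S_j$ is typical with probability at least $1-2/n^2$, and $\beta_j\le1$. The chain rule now gives
\[
n\ln2\ge I(D;T)=\sum_{j=1}^mI(D;Y_j\mid T_{<j},S_j)\ge\frac1{900}\sum_{j=1}^m\Big(\E_S\big[\beta_j(S,p)^2\big]-\frac2{n^2}\Big).
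\]
This holds for every $p\in[p_0,p_1]$, so we may average it over $p$ as in the definition of $e_j$. We have $q\le1/2$ and $n\ge320$, so Lemma~\ref{lem:balanced} gives $e_j\ge1/(20n)\ge4/n^2$. Hence
\[
\sum_{j=1}^me_j\le1800\,n\ln2\le1250\,n .
\]
Substituting the two bounds of Lemma~\ref{lem:balanced} proves the theorem.
\end{proof}

\mypar{What the Adversary Gains}
The proof uses safety only through~\eqref{eq:l1}. That inequality has a direct meaning, because
\[
\frac{\E|\partial_iW_t(D)|}{\Pr[T=t]}=2\,\E\Big[\,\big|\Pr[D_i=1\mid T,\,D_{[n]\setminus\{i\}}]-p\big|\ \Big|\ T=t\Big].
\]
Suppose a useful scheme has more releases than Theorem~\ref{thm:main} allows. Then for some $p$, with probability above $1/100$, the transcript identifies a vulnerable person $i$. Without the releases, the other records say nothing about $D_i$. With the releases, they move the probability that $D_i=1$ away from $p$ by more than $1/(500k)$ on average.

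\section{Concluding Remarks}

For i.i.d.\ bits and random overlaps at a constant rate, whether randomness is needed to resist independent releases depends on how much privacy is asked for. At a semantic privacy loss of order $\log\log n/\log n$, a deterministic scheme composes without limit. At a loss below a small multiple of $1/\log n$, and down to $n^{-o(1)}$, coins raise the number of possible releases from $n^{3/2+o(1)}$ to $n^{2+o(1)}$.

Two questions remain. First, we locate the smallest loss that permits unlimited composition within a constant factor for rare attributes, but only within a factor of $O(\log k)$ for attributes of fixed prevalence. This resembles the logarithm in the theorem of Kahn, Kalai and Linial~\cite{KKL88}, and we expect that the pooling scheme is optimal. Second, our adversary is computationally unbounded, as semantic privacy allows. We do not know how many deterministic releases an efficient adversary needs.

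\end{document}
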